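\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\DP}{\Delta^{\mathrm{POD}}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
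\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sketched proper orthogonal decomposition:\\
a short proof of quasi-optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balabanov and Nouy on the
quasi-optimality of a proper orthogonal decomposition computed from a sketch of
the snapshots. Every quantity in that theorem is the mean of a quadratic form
over the snapshots, so it is unchanged when the snapshots are mixed by a unitary
matrix. After a suitable mixing, the method just keeps some vectors and discards
the others, and the error bound reduces to an inequality for a single vector.
Both parts of the theorem follow with their original hypotheses and constants.
The argument uses only the spectral theorem and elementary Euclidean geometry.
We also obtain a sharper bound and show by an example that the constants are
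optimal.

\medskip\noindent
\textit{Keywords---} model reduction, method of snapshots, random sketching,
subspace embedding, quasi-optimality
\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) builds a low-dimensional space that
approximates a given family of vectors, called snapshots, in the mean square
sense. In model order reduction the snapshots are solutions of a large
parameter-dependent system, and the space is commonly found from their Gram
matrix~\cite{sirovich}. Balabanov and Nouy~\cite{BN} proposed to use instead the
Gram matrix of short random sketches of the snapshots. Their
theorem~\cite[Theorem~5.5]{BN} states that the resulting space is quasi-optimal.
Its strength is that the sketch need not embed the span of all snapshots. It is
enough to embed one subspace $Y$ that approximates them well and to preserve the
lengths of finitely many residuals.

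In this paper we simplify the proof of that theorem. The proof in~\cite{BN},
which is the only one we know for the full statement, follows the error of a
sketched projection through a sequence of matrix norm estimates. We avoid these
estimates by changing the snapshots rather than projecting them. We do retain
from~\cite{BN} the idea of splitting a vector along $Y$ and its orthogonal
complement and then applying the triangle inequality to the sketches.

Related results are available when the whole span of the snapshots is embedded.
Gilbert, Park and Wakin~\cite{GPW} compared the singular values and right
singular vectors of a matrix with those of its sketch. Park and
Nakatsukasa~\cite[Theorem~2.3]{PN} bounded the norm of a matrix on the trailing
right singular vectors of its sketch. Their estimate is essentially the case
$q=0$ of Proposition~\ref{prop:transfer} below. The mixed snapshots that we use
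are, up to normalization, the left singular vectors of the $S^\top S$-SVD of
Palitta and Simoncini~\cite{PS}.

Sketches that embed only a dominant subspace also appear in the theory of
projection-cost preservation~\cite{CEMMP}, for which~\cite{MM} gives streamlined
proofs. That theory reaches a factor $1+\mathcal{O}(\varepsilon)$, but it assumes
in addition that the sketch approximates certain matrix products, or the Gram
matrix up to a small additive term. These assumptions are not available here.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} describes the
change of snapshots and states the theorem, Section~\ref{sec:example} examines
its constants, and Section~\ref{sec:concl} concludes. The Appendix contains the
proofs of all numbered results.

\subsection{Main contributions}

\subsubsection*{Reduction to a single vector}
We show that any bound of the form
``squared norm $\le$ constant $\times$ squared norm of the sketch $+$ nonnegative
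quadratic form'' yields a bound of the same form for the error of the sketched
POD (Proposition~\ref{prop:transfer}). The proof of this fact does not involve
$Y$ or any embedding. Conversely, the bound to which we apply it takes one line
and does not involve the POD.

\subsubsection*{Steps that are no longer needed}
The proof in~\cite{BN} is already elementary, and the gain is in the number of
objects and estimates. That proof selects a particular projector for the sketched
semi-norm, identifies its action on the snapshot matrix, factors the matrix of
the inner product, and proves two estimates mixing Frobenius and spectral norms.
It then runs a separate chain of inequalities for each part of the theorem. Here
the single identity~\eqref{eq:mean} replaces these preparations, and the two parts
are two substitutions in Proposition~\ref{prop:transfer}. Both proofs need the
optimality of the Euclidean POD. In~\cite{BN} it is deduced from properties of the
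truncated SVD; we include a direct proof, so that no result of~\cite{BN} is used.

\subsubsection*{Optimal constants}
The same argument gives one bound that contains both parts of the theorem
(Corollary~\ref{cor:sharp}), and this bound cannot be improved
(Proposition~\ref{prop:example}). These two additions are not needed for the
proof of the theorem.

\section{Proper orthogonal decomposition and random sketching}\label{sec:setting}

We use the setting of~\cite{BN}. The space $U=\K^n$, with $\K=\mathbb{R}$ or
$\mathbb{C}$, carries an arbitrary inner product $\langle\cdot,\cdot\rangle_U$, and
$\bP_V$ is the corresponding orthogonal projector onto a subspace $V$. Inner
products and norms without a subscript are Euclidean. A \emph{quadratic form} is a
map $q(\bx)=\bx^{\mathrm H}\bM\bx$ with $\bM\in\K^{n\times n}$ self-adjoint.

\subsection{Proper orthogonal decomposition}

Let $\bu_1,\dots,\bu_m\in U$ be the snapshots, $\bU_m=[\bu_1,\dots,\bu_m]$ their
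matrix and $U_m$ their span. The error of a subspace $V\subseteq U_m$ is
\[
\Delta_V:=\frac1m\sum_{i=1}^m d_V(\bu_i),\qquad
d_V(\bx):=\|\bx-\bP_V\bx\|_U^2 .
\]
We fix $1\le r\le\dim(U_m)$. The POD space $U_r^*$ is a minimizer of $\Delta_V$
among the $r$-dimensional subspaces of $U_m$.

\subsection{$\ell_2$-embeddings}

Let $\bTheta\in\K^{k\times n}$ and $0\le\varepsilon<1$. In applications $\bTheta$ is
drawn at random, but all statements below are deterministic.

\begin{definition}
The matrix $\bTheta$ is an $\varepsilon$-embedding for a subspace $V\subseteq U$ if
$|\langle\bx,\by\rangle_U-\langle\bTheta\bx,\bTheta\by\rangle|
\le\varepsilon\|\bx\|_U\|\by\|_U$ for all $\bx,\by\in V$.
\end{definition}

Our bounds use only the case $\bx=\by$, that is,
\[
(1-\varepsilon)\|\bx\|_U^2\le\|\bTheta\bx\|^2\le(1+\varepsilon)\|\bx\|_U^2,
\qquad \bx\in V .
\]

\subsection{Sketched method of snapshots}

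\begin{definition}[\cite{BN}]\label{def:pod}
Let $\bt_1,\dots,\bt_m$ be an orthonormal basis of eigenvectors of
$\bG=(\bTheta\bU_m)^{\mathrm H}\bTheta\bU_m$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_m\ge0$, and let $l=\operatorname{rank}(\bTheta\bU_m)$.
If $l\ge r$, the sketched POD space is
\[
U_r:=\spn\{\bU_m\bt_1,\dots,\bU_m\bt_r\}.
\]
\end{definition}

Ties between eigenvalues may be broken in any way. The error indicator attached
to the method is
\[
\DP(V):=\frac1m\sum_{i=1}^m d^{\bTheta}_V(\bu_i),\qquad
d^{\bTheta}_V(\bx):=\min_{\bw\in V}\|\bTheta\bx-\bTheta\bw\|^2 .
\]
Since $d^{\bTheta}_V(\bx)$ is the squared distance from $\bTheta\bx$ to the subspace
$\bTheta V$, the map $d^{\bTheta}_V$ is a quadratic form, as is $d_V$.

\section{Quasi-optimality of the sketched POD}\label{sec:main}

\subsection{Change of snapshots}

Consider all $m$ vectors $\bv_j:=\bU_m\bt_j$, including those that the method
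discards. By Definition~\ref{def:pod},
\begin{equation}\label{eq:orth}
U_r=\spn\{\bv_1,\dots,\bv_r\},\qquad
\bTheta\bv_i\perp\bTheta\bv_j\ \ (i\ne j),\qquad
\|\bTheta\bv_j\|^2=\lambda_j .
\end{equation}
Moreover, every quadratic form $q(\bx)=\bx^{\mathrm H}\bM\bx$ satisfies
\begin{equation}\label{eq:mean}
\sum_{i=1}^m q(\bu_i)=\sum_{j=1}^m q(\bv_j),
\end{equation}
because the two sides are the trace of $\bU_m^{\mathrm H}\bM\bU_m$ computed in two
orthonormal bases. To prove that an inequality between quadratic forms holds on
average over the snapshots, it is therefore enough to check it at each $\bv_j$.
This gives the following result.

\begin{proposition}\label{prop:transfer}
Assume $l\ge r$. Let $c\ge0$ and let $q$ be a nonnegative quadratic form such that
\begin{equation}\label{eq:hyp}
\|\bx\|_U^2\le c\,\|\bTheta\bx\|^2+q(\bx)\qquad\text{for all }\bx\in U_m .
\end{equation}
Then
\[
\Delta_{U_r}\le c\,\DP(U_r)+\frac1m\sum_{i=1}^m q(\bu_i).
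\]
\end{proposition}
\begin{proof}
Given in the Appendix.
\end{proof}

We also need the classical optimality of the POD~\cite{EY}, applied to the
sketches; see also~\cite[Proposition~5.4]{BN}. We prove it by the standard
argument going back to Fan~\cite{Fan}.

\begin{proposition}\label{prop:opt}
Assume $l\ge r$. Then $\DP(U_r)\le\DP(V)$ for every subspace $V\subseteq U_m$ with
$\dim(V)\le r$.
\end{proposition}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Error bounds}

\begin{theorem}[{Balabanov and Nouy~\cite[Theorem~5.5]{BN}}]\label{thm:main}
Let $Y\subseteq U_m$ be a subspace with $\dim(Y)\ge r$. Suppose that $\bTheta$ is an
$\varepsilon$-embedding for $Y$ and for each of the spaces
$\spn\{\bu_i-\bP_Y\bu_i\}$ and $\spn\{\bu_i-\bP_{U_r^*}\bu_i\}$, $1\le i\le m$. Then
$U_r$ is well defined and
\begin{equation}\label{eq:part1}
\begin{split}
\Delta_{U_r}
&\le\frac{2}{1-\varepsilon}\DP(U_r)
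 +\Big(\frac{2(1+\varepsilon)}{1-\varepsilon}+1\Big)\Delta_Y\\
&\le\frac{2(1+\varepsilon)}{1-\varepsilon}\Delta_{U_r^*}
 +\Big(\frac{2(1+\varepsilon)}{1-\varepsilon}+1\Big)\Delta_Y .
\end{split}
\end{equation}
If $\bTheta$ is an $\varepsilon$-embedding for $U_m$, then
\begin{equation}\label{eq:part2}
\Delta_{U_r}\le\frac1{1-\varepsilon}\DP(U_r)
\le\frac{1+\varepsilon}{1-\varepsilon}\Delta_{U_r^*}.
\end{equation}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

Taking $Y=U_m$ in~\eqref{eq:part1} gives~\eqref{eq:part2} only up to a factor $2$.
Other choices of $c$ and $q$ close this gap.

\begin{corollary}\label{cor:sharp}
Under the hypotheses of~\eqref{eq:part1},
\begin{equation}\label{eq:sharp}
\begin{split}
\Delta_{U_r}
&\le\frac1{1-\varepsilon}
 \Big(\sqrt{\DP(U_r)}+\sqrt{(1+\varepsilon)\Delta_Y}\Big)^2+\Delta_Y\\
&\le\frac{1+\varepsilon}{1-\varepsilon}
 \Big(\sqrt{\Delta_{U_r^*}}+\sqrt{\Delta_Y}\Big)^2+\Delta_Y .
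\end{split}
\end{equation}
\end{corollary}
\begin{proof}
Given in the Appendix.
\end{proof}

Each bound in~\eqref{eq:sharp} is at most its counterpart in~\eqref{eq:part1}, and
for $Y=U_m$ relation~\eqref{eq:sharp} is exactly~\eqref{eq:part2}.

\begin{remark}
The proofs of~\eqref{eq:part1} and~\eqref{eq:sharp} use only the lower embedding
bound on $Y$. For each of the two families of residuals they use only the upper
bound, summed over $i$.
\end{remark}

\section{An extremal example}\label{sec:example}

Four snapshots in three dimensions suffice to show that the argument loses
nothing in the worst case.

\begin{proposition}\label{prop:example}
Let $0<\varepsilon<1$ and $a,b>0$. There is a sequence of instances with $n=3$,
$k=2$, $m=4$ and $r=1$, all satisfying the hypotheses of~\eqref{eq:part1}, along
which
\begin{gather*}
\Delta_{U_r^*}\to a^2,\qquad \Delta_Y\to b^2,\qquad
\DP(U_r)\to(1+\varepsilon)a^2,\\
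\Delta_{U_r}\to\frac{1+\varepsilon}{1-\varepsilon}(a+b)^2+b^2 .
\end{gather*}
\end{proposition}
\begin{proof}
Given in the Appendix.
\end{proof}

In the limit, both inequalities in~\eqref{eq:sharp} become equalities. For $a=b$
so do both inequalities in~\eqref{eq:part1}. Hence, in either bound
of~\eqref{eq:part1}, neither coefficient can be lowered while the other is kept.

\section{Conclusions}\label{sec:concl}

The quasi-optimality of the sketched POD follows from the invariance of the
trace, the optimality of the Euclidean POD, and one inequality for a single
vector. This route recovers the theorem of~\cite{BN} in full and gives its sharp
form. By Proposition~\ref{prop:example}, any improvement of~\eqref{eq:sharp}
requires further assumptions, such as those of~\cite{CEMMP,MM}.

\newpage
\section*{Appendix}

The first three proofs, with~\eqref{eq:orth} and~\eqref{eq:mean}, make up the whole
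proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
By~\eqref{eq:mean} it suffices to check that
$d_{U_r}(\bv_j)\le c\,d^{\bTheta}_{U_r}(\bv_j)+q(\bv_j)$ for each $j$. For $j\le r$ the
left side is zero. For $j>r$ we have $\bTheta\bv_j\perp\bTheta U_r$, so
$d^{\bTheta}_{U_r}(\bv_j)=\|\bTheta\bv_j\|^2$. Since
$d_{U_r}(\bv_j)\le\|\bv_j\|_U^2$, the inequality follows from~\eqref{eq:hyp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $\bPi$ be the orthogonal projector of $\K^k$ onto $\bTheta V$. The vectors
$\bff_j=\bTheta\bv_j/\sqrt{\lambda_j}$, $j\le l$, are orthonormal, so the numbers
$p_j=\|\bPi\bff_j\|^2\in[0,1]$ have sum at most $\operatorname{trace}(\bPi)\le r$.
By~\eqref{eq:orth} and~\eqref{eq:mean},
\[
m\big(\DP(V)-\DP(U_r)\big)
=\sum_{j\le r}\lambda_j(1-p_j)-\sum_{r<j\le l}\lambda_jp_j
\ge\lambda_r\Big(r-\sum_{j\le l}p_j\Big)\ge0 .\qedhere
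\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts, $\bTheta$ is injective on a subspace of $U_m$ of dimension at
least $r$, so $l\ge r$. In both parts it also embeds the span of each residual
$\bu_i-\bP_{U_r^*}\bu_i\in U_m$. Hence Proposition~\ref{prop:opt} gives
\begin{equation}\label{eq:upper}
\DP(U_r)\le\DP(U_r^*)
\le\frac1m\sum_{i=1}^m\|\bTheta(\bu_i-\bP_{U_r^*}\bu_i)\|^2
\le(1+\varepsilon)\Delta_{U_r^*},
\end{equation}
which yields the second inequalities in~\eqref{eq:part1} and~\eqref{eq:part2}.

The first inequality in~\eqref{eq:part2} is Proposition~\ref{prop:transfer} with
$c=1/(1-\varepsilon)$ and $q=0$. For~\eqref{eq:part1}, let $\bx\in U$ and
$\bz=\bx-\bP_Y\bx$. Since $\bx-\bz$ lies in $Y$ and is $U$-orthogonal to $\bz$,
\begin{equation}\label{eq:vector}
\|\bx\|_U^2
\le\frac{\|\bTheta\bx-\bTheta\bz\|^2}{1-\varepsilon}+\|\bz\|_U^2
\le\frac{2}{1-\varepsilon}\|\bTheta\bx\|^2
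+\underbrace{\frac{2}{1-\varepsilon}\|\bTheta\bz\|^2+\|\bz\|_U^2}_{=:\,q(\bx)} .
\end{equation}
As $\bz$ is linear in $\bx$, the map $q$ is a nonnegative quadratic form. For
$\bx=\bu_i$ we have $\|\bTheta\bz\|^2\le(1+\varepsilon)\|\bz\|_U^2$, so
$q(\bu_i)\le\big(\frac{2(1+\varepsilon)}{1-\varepsilon}+1\big)d_Y(\bu_i)$. Now apply
Proposition~\ref{prop:transfer} with $c=2/(1-\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In the second step of~\eqref{eq:vector} use instead
$\|\bTheta\bx-\bTheta\bz\|^2\le(1+s)\|\bTheta\bx\|^2+(1+s^{-1})\|\bTheta\bz\|^2$,
where $s>0$. Proposition~\ref{prop:transfer} then gives
\[
\Delta_{U_r}\le
\frac{(1+s)\DP(U_r)+(1+s^{-1})(1+\varepsilon)\Delta_Y}{1-\varepsilon}+\Delta_Y .
\]
For $A,B\ge0$, the infimum of $(1+s)A+(1+s^{-1})B$ over $s>0$ is
$(\sqrt A+\sqrt B)^2$. This proves the first inequality, and the second follows
from~\eqref{eq:upper}.
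\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $U=\K^3$ be Euclidean, with canonical basis $\be_1,\be_2,\be_3$, and let
$Y=\spn\{\be_1,\be_2\}$. For $0<\rho<\varepsilon$ put
$\gamma=\sqrt{(1+\rho)/(1-\rho)}$ and
\[
\bTheta=\begin{bmatrix}\sqrt{1+\rho}&0&0\\[2pt]
0&\sqrt{1-\rho}&-\sqrt{1+\rho}\end{bmatrix},\qquad
\bh=\gamma(a+b)\be_2+b\,\be_3,\qquad
\bg=\gamma\be_2+\be_3 .
\]
For $\eta>0$ take the four snapshots
\[
\bu_{\sigma,\tau}=(a+\eta)\be_1+\sigma\bh+\tau\eta\,\bg,\qquad
\sigma,\tau\in\{-1,1\}.
\]
The vectors $\be_1,\bh,\bg$ are independent because $a>0$. Thus $U_m=\K^3$
contains $Y$.

We have $\bTheta\bg=\mathbf 0$ and
$\bTheta\bu_{\sigma,\tau}=\sqrt{1+\rho}\,(a+\eta,\ \sigma a)^{\mathrm T}$. The two rows of
$\bTheta\bU_m$ are orthogonal and the first is the longer one. So $\bt_1$ is
proportional to $(1,1,1,1)^{\mathrm T}$ and $U_r=\spn\{\be_1\}$. It follows that
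\[
\DP(U_r)=(1+\rho)a^2,\qquad
\Delta_Y=b^2+\eta^2,\qquad
\Delta_{U_r}=\gamma^2(a+b)^2+b^2+\eta^2\|\bg\|^2 .
\]
The matrix $\bTheta$ is a $\rho$-embedding for $Y$ and for $\spn\{\be_3\}$, and the
latter space contains all residuals with respect to $Y$.

It remains to treat $U_r^*$, which is spanned by a dominant eigenvector of
\[
\frac14\sum_{\sigma,\tau}\bu_{\sigma,\tau}\bu_{\sigma,\tau}^{\mathrm H}
=(a+\eta)^2\be_1\be_1^{\mathrm H}+\bh\bh^{\mathrm H}+\eta^2\bg\bg^{\mathrm H}.
\]
At $\eta=0$ the largest eigenvalue is simple and has eigenvector $\bh$, since
$\bh\perp\be_1$ and $\|\bh\|>a$. Therefore $\bP_{U_r^*}\to\bP_{\spn\{\bh\}}$ as
$\eta\to0$. Each residual $\bw=\bu_{\sigma,\tau}-\bP_{U_r^*}\bu_{\sigma,\tau}$ then tends
to $a\be_1$, so that $\Delta_{U_r^*}\to a^2$ and
$\|\bTheta\bw\|^2/\|\bw\|^2\to1+\rho\in(1-\varepsilon,1+\varepsilon)$. All hypotheses
of~\eqref{eq:part1} thus hold for small $\eta$. The required sequence is obtained by
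letting $\rho\to\varepsilon$, with $\eta\to0$ chosen small enough for each $\rho$.
\end{proof}

\end{document}
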